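# Decisiveness without Strong Resets: Verifying Steady Hybrid Systems under Non-Degenerate Brownian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouyer et al. [BBRRV20] used decisiveness to decide reachability in o-minimal stochastic hybrid systems that have explicitly definable flows and erase their continuous state on every cycle. We show that non-degenerate Brownian noise can replace both restrictions, provided that runs are almost surely *steady*. Roughly, a steady run neither chatters nor escapes to infinity. With bounded invariants, this just means that the times between jumps do not tend to zero.

First, we consider systems of any dimension that follow an elliptic diffusion in each location, with arbitrary o-minimal open invariants, guards, and resets into the invariants. We prove that almost every steady run is fair for a finite graph. For almost surely steady semialgebraic systems with polynomial coefficients, qualitative ω-regular model checking is then decidable, and probabilities are computable to any precision. With bounded invariants, steadiness follows from a decidable hysteresis condition. If their boundaries are also $C^2$, it follows from the usual non-Zeno assumption.

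Second, we prove that neither steadiness nor ellipticity can be dropped. Almost-sure reachability and approximation are undecidable for non-Zeno systems driven by Brownian motion in a cube, and for steady systems with linear hypoelliptic dynamics.

## 1 Introduction

**Hybrid models with noise.** A hybrid system alternates between continuous evolution and discrete jumps. Reachability is undecidable even for very simple dynamics [HKPV98], because a real variable can store an unbounded counter. Since physical variables are noisy, it has long been asked whether noise restores decidability [Frä99, HR00].

The standard model of a noisy hybrid system in continuous time is that of [HLS00, BL06]. The variables follow a stochastic differential equation until they hit the boundary of an invariant or an exponential timer expires. The system then changes location and resets them.

Bouyer, Brihaye, Randour, Rivière and Vandenhove [BBRRV20] found a decidable class of stochastic hybrid systems (SHSs) with random delays and resets. It inherits two restrictions from o-minimal hybrid systems [LPS00]. The flow must be deterministic and given by a formula, which excludes diffusions and most nonlinear differential equations. Moreover, each cycle must contain a *strong reset*, which forgets the values of all variables. A controller that switches modes without disturbing the physical state does not, in general, satisfy this condition.

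**Goals.** We seek algorithms for the standard diffusion model, with nonlinear dynamics and resets that remember the state. They should decide exactly whether a property has probability 0 or 1, and approximate its probability with a guaranteed error, over an unbounded horizon. We also want to know when noise fails to give such algorithms.

**Methods and contributions.** We assume that the noise is *elliptic*, meaning that it acts in every direction, and that resets land inside the open invariants. All points of a connected component of an invariant then have the same qualitative behavior. This gives a **finite abstraction** of every such o-minimal system (Proposition 3.4).

The difficulty is that the probabilities behind this abstraction have no positive lower bound. Resets may place the state ever closer to a guard, or ever deeper in a cusp. We use a relative bound instead. In an o-minimal domain, the probability of surviving for a fixed time in a bounded region is at most a constant times the probability of reaching a fixed compact set (Proposition 2.6). This has the following consequences.

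- **Almost every steady run is fair** for the abstraction (Theorem 3.6). Systems that are almost surely steady from every state are therefore **decisive** with respect to definable sets.
- For almost surely steady elliptic systems with semialgebraic data and polynomial coefficients, **qualitative ω-regular model checking is decidable and probabilities are computable** (Theorem 3.9). This is our main result.
- Steadiness is a promise on the input. For bounded invariants, it is implied by a **decidable syntactic condition**, which allows hysteresis in place of strong resets (Proposition 3.12). For bounded invariants with $C^2$ boundary, **the non-Zeno assumption suffices**, whatever the resets (Proposition 3.14).

Section 4 shows where decidability ends. In the last statement, balls cannot be replaced by cubes: **a non-Zeno system can compute reliably in a corner of a cube**, although all its variables are Brownian (Theorem 4.1). Ellipticity cannot be weakened to hypoellipticity either (Proposition 4.2).

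**Related work.** Decisiveness and its approximation scheme come from [ABM07, BBBC18]. Fairness with respect to a finite graph was used for stochastic timed automata in [BBB+14]. Our class is incomparable with that of [BBRRV20], which allows noise-free variables such as clocks.

For SHSs with diffusions, Koutsoukos and Riley [KR08] characterize reachability probabilities as viscosity solutions and give a convergent numerical scheme. Convergence alone does not say when a given precision is reached, or whether a probability equals 1. Recent work gives sound and complete certificates for almost-sure properties of diffusions [KMS26, KMMS26], but no general procedure deciding whether a certificate exists. In discrete time, noise makes invariant measures computable [BGR12], and infinite-horizon approximation depends on identifying absorbing sets [TA14]. We know of no earlier decidability theorem for SHSs with nonlinear diffusions and general state-dependent resets.

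Proposition 2.6 is related to intrinsic ultracontractivity [DS84]. Its proof uses the box argument of Bass and Burdzy [BB92]; see also [Aik15]. We show that o-minimality supplies the geometric inputs of that argument with no regularity assumption on the boundary.

**Notations.** We write $\overline A$ and $\partial A$ for closure and boundary, $B(x,r)$ for an open ball, and $s\wedge t$ for a minimum. The first time at which a process lies in $K$ is $T_K$.

We fix an o-minimal expansion of the real field, and *definable* means definable in it with parameters. The main example is the class of semialgebraic sets. We use the following facts from [vdD98]:

- Definable sets split into finitely many *cells*, which are connected $C^3$ submanifolds. The splitting can respect finitely many given definable sets and make given definable maps continuous on each cell.
- Dimension can be computed fiberwise, and $\dim(\overline A\setminus A)<\dim A$ for nonempty definable $A$.
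- Definable choice, triangulation and definable triviality hold.
- In a definable family of functions of one variable, the number of monotonicity intervals is uniformly bounded.

## 2 Elliptic Diffusions in O-Minimal Domains

This section studies the behavior between two jumps. We first describe where a jump can occur, and then prove the inequality on which decisiveness rests.

### 2.1 Sojourns and Their Endpoints

**Definition 2.1 (Mode, sojourn).** A *mode* consists of a nonempty definable open set $D\subseteq\mathbb R^n$, smooth maps $b\colon\mathbb R^n\to\mathbb R^n$ and $\sigma\colon\mathbb R^n\to\mathbb R^{n\times m}$, and a rate $\lambda\ge0$. It is *elliptic* if $a=\sigma\sigma^{\mathsf T}$ is positive definite on $\overline D$.

For $x\in D$, under $\mathbb P_x$, let $X$ solve
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,$$
and let $\xi$ be an independent exponential time of rate $\lambda$, with $\xi=\infty$ if $\lambda=0$. The *sojourn* ends at time $\tau=\xi\wedge\inf\{t: X_t\notin D\}$, at the point $Y=X_\tau$. Its end is *forced* if $Y\in\partial D$ and *spontaneous* if $Y\in D$. If $X$ explodes first, we put $\tau=\infty$. Events concerning $Y$ implicitly include $\tau<\infty$.

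The sojourn is *$\varepsilon$-calm* if $\tau>\varepsilon$ and $|X_t|<1/\varepsilon$ for all $t\le\varepsilon$.

The coefficients need not be definable. For the rest of this section, we fix an elliptic mode and denote the generator of $X$ by $\mathcal L$. As $\xi$ is memoryless, sojourns satisfy the strong Markov property. We use the support theorem in the following form.

**Lemma 2.2 (Tube estimate [Bas98, Theorem I.8.5]).** *For all $\Lambda\ge1$ and $\rho>0$, there is $c>0$ with the following property. Let $Z$ be an Itô process in $\mathbb R^n$ whose drift is bounded by $\Lambda$ and whose diffusion matrix has eigenvalues in $[1/\Lambda,\Lambda]$. For every $\Lambda$-Lipschitz curve $\psi$ with $\psi(0)=Z_0$, we have $\mathbb P(\sup_{t\le1}|Z_t-\psi(t)|<\rho)\ge c$.*

The lemma applies to $X$ near any compact subset of $\overline D$, since the coefficients can be modified elsewhere to satisfy its bounds. For $\delta\le1$, the process $X_{\delta^2t}/\delta$ then satisfies the same bounds. So, with probability bounded below independently of $\delta$, we have $\xi>\delta^2$ and $X$ follows within $\rho\delta$ any given segment of length at most $\Lambda\delta$ traversed in time $\delta^2$.

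A *chart* is an open set $O$ with a $C^3$ submersion $g\colon O\to\mathbb R$ such that $O\cap\partial D=\{g=0\}$ and the two *sides* $\{g>0\}$ and $\{g<0\}$ are connected. Both sides may lie in $D$. A point of $\partial D$ is *smooth* if it lies in a chart, in which case it lies in arbitrarily small charts.

Take a cell decomposition of $\partial D$. A point of an $(n-1)$-dimensional cell is smooth unless it lies in the closure of another cell. Hence the non-smooth points are contained in a definable set $N_0\subseteq\partial D$ of dimension at most $n-2$.

The next lemma is classical in substance; see [Fri74] for its first part.

**Lemma 2.3.** *Let $x\in D$.*

1. *Let $N$ be definable, with either $N\subseteq D$ and $\dim N\le n-1$, or $N\subseteq\partial D$ and $\dim N\le n-2$. Then $\mathbb P_x(Y\in N)=0$.*
2. *Almost surely, if $Y\in\partial D$, then $Y$ is smooth and $X$ visits both sides of a chart at $Y$ arbitrarily soon after $\tau$.*

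*Proof.* (1) We may assume that $N$ is a cell, of codimension $p$. Cover it by countably many bounded open sets $O$ such that, near $\overline O$, the matrix $a$ is positive definite and $N=\{f=0\}$ for a $C^3$ submersion $f$ into $\mathbb R^p$.

Suppose that $N\subseteq D$. While $X$ is in $O$, the quadratic variation of $f_1(X)$ has a positive density. By the occupation times formula, $X$ spends zero time in $N\cap O$. Since $\xi$ is independent of $X$ and is infinite or has a density, the claim follows.

Suppose that $N\subseteq\partial D$, so that $p\ge2$. Writing $f'$ for the Jacobian, replace $f$ by $(f'af'^{\mathsf T})^{-1/2}f$. The new map is $C^2$, has the same zeros, and satisfies $f'af'^{\mathsf T}=I+O(r)$, where $r=|f|$. On $O\setminus N$, we get
$$\mathcal Lr=\frac{p-1}{2r}+O(1),\qquad \mathcal L\log r=\frac{p-2}{2r^2}+O(1/r).$$
For $A$ large, $V=-\log r-Ar$ is thus bounded below and satisfies $\mathcal LV\le A'$ for some constant $A'$. Until $X$ leaves $O\setminus N$, the process $V(X_t)-A't$ is a local supermartingale that is bounded below on bounded time intervals. It cannot tend to $+\infty$ in finite time. So from $O\setminus N$, the process almost surely does not hit $N$ before leaving $O$. If $Y\in N\cap O$, such a hit occurs starting from some rational time before $\tau$, which has probability zero.

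(2) Smoothness follows from (1) applied to $N_0$. By the strong Markov property, $g(X_{\tau+t})$ is, for small $t$, the sum of an $O(t)$ term and a Brownian motion run with a clock comparable to $t$. By the law of the iterated logarithm, it takes both signs immediately. ∎

**Lemma 2.4.** *Let $C$ be a connected component of $D$, let $K\subseteq C$ be compact, and let $O$ be open.*

1. *If $O$ contains a smooth point belonging to $\partial C$, then $\inf_{x\in K}\mathbb P_x(Y\in O\cap\partial D)>0$.*
2. *If $\lambda>0$ and $\emptyset\ne O\subseteq C$, then $\inf_{x\in K}\mathbb P_x(Y\in O)>0$.*

*Proof.* (1) Shrink $O$ to a small chart at that point. Its sides are connected and avoid $\partial D$, so one of them lies in $C$. Given $x\in K$, take a Lipschitz curve on $[0,1]$ that goes inside $C$ from $x$ to this side, and then inside $O$ to the other side. Every path close enough to this curve first leaves $D$ in $O\cap\partial D$. The tube estimate and the event $\xi>1$ give a lower bound that is uniform near $x$. We conclude by compactness.

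(2) Argue in the same way with a curve in $C$ that stays in $O$ during $[1/2,1]$, and with the event $1/2<\xi<1$. ∎

### 2.2 A Comparison Inequality for Calm Sojourns

Lemma 2.4 gives no uniform bound for starting points near the boundary. To handle them, we need two geometric facts. Length bounds like the first one are standard in tame geometry [YC04].

**Lemma 2.5.** *Suppose that $D$ is bounded and connected. Let $d(x)=\operatorname{dist}(x,\partial D)$ and $K_\delta=\{x\in D: d(x)\ge\delta\}$. There are $\delta_0>0$ and $\Lambda\ge1$ such that, for all $0<\delta\le\delta_0$:*

1. *any two points of $K_\delta$ are joined in $K_\delta$ by a curve of length at most $\Lambda$;*
2. *for every $x\in D$, some $z\in\mathbb R^n$ satisfies $|z-x|\le\Lambda\delta$ and $d(z)\ge2\delta$.*

*Proof.* (1) We first show that $K_\delta$ is connected for small $\delta$. The values of $d$ at its local maxima in $D$ form a countable set, since each is the maximum of $d$ on a rational ball. This set is definable, hence finite. All these local maxima therefore lie in a compact subset of $D$, which we enlarge to a compact connected set $F\subseteq D$. Choose $\delta_0$ with $F\subseteq K_{\delta_0}$.

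For $\delta\le\delta_0$, the set $K_\delta$ has finitely many components, all compact. A maximum of $d$ on one of them is a local maximum of $d$ in $D$. So each component meets $F$, and $K_\delta$ is connected.

By definable triviality and triangulation, after decreasing $\delta_0$, there are a compact connected polyhedron $P$ and a definable family of homeomorphisms $h_\delta\colon P\to K_\delta$. Any two points of $P$ are joined in $P$ by at most $M_1$ segments, for some $M_1$. The images of segments under the maps $h_\delta$ form a definable family of curves. Each coordinate of such a curve has at most $M_2$ monotonicity intervals, for some $M_2$. This gives the length bound $nM_1M_2\operatorname{diam}D$.

(2) Suppose that no $\Lambda$ works. For every $t\in(0,1)$, there is then a ball $B(x_t,r_t)$ all of whose points are within $tr_t$ of $\partial D$. Choose $x_t$ and $r_t$ definably, and let
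$$Z=\{(t,y): 0<t<1,\ x_t+r_ty\in\partial D\}.$$
The fibers of $Z$ have dimension at most $n-1$, so $\dim Z\le n$. But $\overline Z\setminus Z$ contains $\{0\}\times B(0,1)$, which has dimension $n$. This is a contradiction. ∎

By the first fact, a path at distance $\delta$ from the boundary reaches the bulk of $D$ with probability at least $e^{-O(1/\delta)}$. By the second, it lingers within $\delta$ of the boundary for a unit of time with probability at most $e^{-\Omega(1/\delta^2)}$. The gap between these exponents yields our key estimate.

**Proposition 2.6 (Comparison inequality).** *Let $C$ be a connected component of the domain of an elliptic mode, and let $\varepsilon>0$. There are a compact set $K\subseteq C$ and a constant $A$ such that*
$$\mathbb P_x(\text{the sojourn is $\varepsilon$-calm})\le A\,\mathbb P_x(T_K<\tau)\qquad\text{for all }x\in C.$$

*Proof.* An $\varepsilon$-calm sojourn stays during $[0,\varepsilon]$ in one of the finitely many components of $C\cap B(0,1/\varepsilon)$. Treating these separately, we may assume that $D$ is bounded and connected, and it suffices to bound $\mathbb P_x(\tau>\varepsilon)$. We modify the coefficients away from $\overline D$ so that the tube estimate holds everywhere.

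Take $\delta_0\le1$ as in Lemma 2.5, small enough that $d(z_0)\ge2\delta_0$ for some $z_0\in D$. Put $\delta_j=2^{-j}\delta_0$, let $T_j$ be the hitting time of $K_{\delta_j}$, and set
$$K=K_{\delta_0},\qquad h(x)=\mathbb P_x(T_0<\tau).$$
The positive constants below do not depend on $j$ or $x$.

Let $x\in K_{\delta_j}$. By Lemma 2.5(1), there are points $x=y_0,\dots,y_M=z_0$ in $K_{\delta_j}$ with $|y_{i+1}-y_i|\le\delta_j/4$ and $M\le1+4\Lambda/\delta_j$. By the tube estimate, from any point of $B(y_i,\delta_j/4)$ the sojourn reaches $B(y_{i+1},\delta_j/4)$ with probability at least some $c>0$. The last ball lies in $K$. Therefore
$$h(x)\ge e^{-c_12^j}\qquad(x\in K_{\delta_j}).\tag{1}$$

Now let $x\in D$, and take $z$ from Lemma 2.5(2) for $\delta=\delta_j$. With probability bounded below, $X$ is within $\delta_j$ of $z$ at time $\delta_j^2$. It has then left $D$ or entered $K_{\delta_j}$. Iterating gives
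$$\mathbb P_x(\tau\wedge T_j>t)\le2e^{-c_24^jt}\qquad(x\in D,\ t\ge0).\tag{2}$$

Let $t_j=\frac\varepsilon3(\frac23)^j$, so that $\sum_{j\ge0} t_j=\varepsilon$. Since $T_j=0$ for large $j$,
$$\tau\wedge T_0=\sum_{j\ge0}(\tau\wedge T_j-\tau\wedge T_{j+1}).$$
If $\tau>\varepsilon$, then either $T_0<\tau$ or, for some $j$, the $j$-th term exceeds $t_j$. The strong Markov property at $T_{j+1}$ and (2) give
$$\mathbb P_x(\tau>\varepsilon)\le h(x)+2\sum_{j\ge0}\mathbb P_x(T_{j+1}<\tau)\,e^{-c_24^jt_j}.$$
The same property and (1) give $\mathbb P_x(T_{j+1}<\tau)\le e^{c_12^{j+1}}h(x)$. Hence
$$\mathbb P_x(\tau>\varepsilon)\le h(x)\Big(1+2\sum_{j\ge0}\exp\big(c_12^{j+1}-\tfrac{c_2\varepsilon}{3}(\tfrac83)^j\big)\Big),$$
and the series converges. ∎

## 3 Application to Diffusive Hybrid Systems

We now connect finitely many modes by jumps. We prove decisiveness, derive the algorithms, and then give sufficient conditions for steadiness.

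### 3.1 Hybrid Systems with Brownian Dynamics

Random choices at a jump are made with a *seed* drawn uniformly from $U=(0,1)^k$, where $k\ge0$.

**Definition 3.1 (Diffusive SHS).** A *diffusive SHS* $\mathcal H$ consists of:

- a finite set $L$ of locations, each with a mode $(D_\ell,b_\ell,\sigma_\ell,\lambda_\ell)$ in $\mathbb R^n$, where $D_\ell$ is the *invariant*;
- a finite set $E$ of edges, where an edge $e$ from $\ell$ to $\ell'$ has a definable *guard* $G_e\subseteq\overline{D_\ell}\times U$ and a definable *reset* $R_e\colon G_e\to D_{\ell'}$.

The guards of the edges leaving $\ell$ must partition $\overline{D_\ell}\times U$. The system is *elliptic* if all its modes are. It is *effective* if its invariants, guards and resets are given by semialgebraic formulas over $\mathbb Q$, its coefficients are polynomials over $\mathbb Q$, and its rates are rational.

The state space is $S=\bigcup_\ell\{\ell\}\times D_\ell$. From $s_i=(\ell,x)$, the system performs a sojourn from $x$, of length $\tau_i$ and endpoint $Y$. It draws a fresh seed $u$, takes the edge $e_{i+1}$ whose guard contains $(Y,u)$, and moves to $s_{i+1}=(\ell',R_{e_{i+1}}(Y,u))$. If $\tau_i=\infty$, the run is finite, and we let $s_{i+1}$ be an absorbing dummy state. We write $\mathbb P_s$ for the law of the run from $s$, and $\mathcal F_i$ for its history up to $s_i$.

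Resets may be deterministic, nonlinear or discontinuous, and may land arbitrarily close to the boundary. A bounded definable jump rate that depends on the state can be modeled by thinning: the seed turns some spontaneous jumps into self-loops with the identity reset.

**Definition 3.2 (Steadiness).** A run is *steady* if, for some $\varepsilon>0$, infinitely many of its sojourns are $\varepsilon$-calm. The system is *steady from $s$* if $\mathbb P_s$-almost every run is steady. A run is *non-Zeno* if $\sum_i\tau_i=\infty$.

The number $\varepsilon$ may depend on the run. If the invariants are bounded, all sojourns end almost surely, by the tube estimate. A run is then steady exactly when $\tau_i\not\to0$. In particular, a finite long-run number of jumps per time unit suffices.

### 3.2 Finite Abstraction and Decisiveness

A *component* of $\mathcal H$ is a connected component of some $D_\ell$, tagged with $\ell$. There are finitely many components.

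**Definition 3.3 (Component graph).** The vertices of $\mathcal G_{\mathcal H}$ are the components. Let $e$ be an edge from $\ell$ to $\ell'$, let $C$ and $C'$ be components in these locations, and put
$$Z=\{(y,u)\in G_e: y\in\overline C,\ R_e(y,u)\in C'\}.$$
There is an *arc* $(C,e,C')$ if $\dim(Z\cap(\partial C\times U))=n-1+k$, or if $\lambda_\ell>0$ and $\dim Z=n+k$.

If $\mathcal H$ is effective, this graph is computable, since components and dimensions of semialgebraic sets are computable [BPR06].

**Proposition 3.4 (Finite abstraction).** *Let $\mathcal H$ be elliptic. If $(C,e,C')$ is not an arc, then $\mathbb P_s(e_1=e,\ s_1\in C')=0$ for all $s\in C$. If it is an arc, there is a compact set $K'\subseteq C'$ such that*
$$\inf_{s\in K}\mathbb P_s(e_1=e,\ s_1\in K')>0\qquad\text{for every compact }K\subseteq C.$$

*Proof.* Write $D=D_\ell$. Decompose $\overline D\times U$ into cells that respect the guards and the sets $D\times U$, $N_0\times U$ and $\overline C\times U$, for all components $C$ of $D$. We also require the resets to be continuous on each cell, so that each cell is mapped into a single component.

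Call a cell *thick* if it lies in $\partial D\times U$ and has dimension $n-1+k$, or if $\lambda_\ell>0$ and it has dimension $n+k$. Then $(C,e,C')$ is an arc exactly when $Z$ contains a thick cell. Thick cells have two properties.

- **(P1)** A thick cell is open in $\partial D\times U$ or in $D\times U$. In the first case, this is because it avoids $N_0\times U$ and has full dimension in the manifold of pairs $(y,u)$ with $y$ smooth.
- **(P2)** Almost surely, if $\tau<\infty$, then $(Y,u)$ lies in a thick cell. Indeed, consider any other cell. The points $y$ over which its fiber has dimension $k$ are almost surely avoided by $Y$, by Lemma 2.3(1) or because $\lambda_\ell=0$. All its other fibers are Lebesgue-null.

Since $Y\in\overline C$, property (P2) proves the first claim.

Suppose that $Z$ contains a thick cell. By (P1), it contains a nonempty product $(O\cap\partial D)\times V$ or $O\times V$, with $O$ and $V$ open, whose closure is a compact subset of the cell. Let $K'$ be the image of this closure under $R_e$. Lemma 2.4 and the independence of the seed give the lower bound. ∎

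Thus, a location is reached with positive probability if and only if it is reachable in $\mathcal G_{\mathcal H}$. This is decidable for all effective elliptic systems. Almost-sure properties need more.

**Example 3.5.** Take standard Brownian motion in $\{x\in\mathbb R^3:|x|>1\}$, with spontaneous self-loops that leave $x$ unchanged. Forced jumps lead to a target location. The target is reachable from every $x$, but is reached only with probability $1/|x|$. The remaining runs escape to infinity and are not steady.

We use Lévy's conditional Borel–Cantelli lemma [Wil91, §12.15]. For events $A_i\in\mathcal F_{i+1}$, almost surely, infinitely many $A_i$ occur if and only if $\sum_i\mathbb P(A_i\mid\mathcal F_i)=\infty$. It has the following consequence.

> **(BC)** Let $A_i,B_i\in\mathcal F_{i+1}$ satisfy $\mathbb P(A_i\mid\mathcal F_i)\le c\,\mathbb P(B_i\mid\mathcal F_i)$ for a constant $c$. Almost surely, if infinitely many $A_i$ occur, then so do infinitely many $B_i$.

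**Theorem 3.6 (Fairness).** *Let $\mathcal H$ be elliptic. From any initial state, almost every steady run eventually stays in a bottom strongly connected component (BSCC) of $\mathcal G_{\mathcal H}$ and takes each of its arcs infinitely often.*

*Proof.* Call a component $C$ *recurrent* on a run if, for some rational $\varepsilon>0$, infinitely many $\varepsilon$-calm sojourns start in $C$. Every steady run has a recurrent component.

Fix $C$, a rational $\varepsilon>0$ and an arc $(C,e,C')$. Take $K$ and $A$ from Proposition 2.6, and $K'$ from Proposition 3.4. By the strong Markov property at $T_K$, there is $A'$ such that, for all $s\in C$,
$$\mathbb P_s(\text{the first sojourn is $\varepsilon$-calm})\le A\,\mathbb P_s(T_K<\tau)\le A'\,\mathbb P_s(e_1=e,\ s_1\in K').$$
We apply (BC) for each of the countably many choices made. Almost surely, if $C$ is recurrent, then the arc is taken infinitely often with an arrival in $K'$.

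By the tube estimate for constant curves, there is a rational $\varepsilon'>0$ such that a sojourn from $K'$ is $\varepsilon'$-calm with probability bounded below. By (BC) again, $C'$ is recurrent too.

On almost every steady run, the set of recurrent components is therefore nonempty and closed under arcs, and all its arcs are taken infinitely often. The run follows arcs of $\mathcal G_{\mathcal H}$, so it never leaves this set after entering it. Since it visits each member infinitely often, the set is a BSCC. ∎

For $B\subseteq S$, let $\widetilde B$ be the set of states from which the chain $(s_i)$ visits $B$ with probability zero. The system is *decisive* with respect to $B$ if this chain almost surely visits $B\cup\widetilde B$, from every state [ABM07, BBBC18].

**Corollary 3.7.** *An elliptic system that is steady from every state is decisive with respect to every definable $B\subseteq S$.*

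*Proof.* Split each edge in two, according to whether its reset lands in $B$. This does not change the chain $(s_i)$. Consider the BSCC in which a run ends. If one of its arcs lands in $B$, the run almost surely visits $B$. Otherwise, every state reached through one of its arcs lies in $\widetilde B$. ∎

### 3.3 Model Checking Steady Systems

**Finite horizons.** The approximation scheme of [BBBC18] needs finite-horizon probabilities. Here these involve exit points and discontinuous resets, so a numerical scheme for the diffusion does not give them directly. Approximation from below will be enough, as is usual in computable measure theory [HoR09].

A *term* is a function $q\mathbf 1_{\{\ell\}\times Q}$, where $q\ge0$ is rational and $Q$ is a bounded open box with rational corners. A function $f\colon S\to[0,1]$ is *lower computable* if it is the supremum on $S$ of a computable sequence of terms. We set $\kappa f(s)=\mathbb E_s[f(s_1);\,\tau_0<\infty]$.

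**Lemma 3.8.** *Let $\mathcal H$ be effective and elliptic. If $f$ is lower computable, then so is $\kappa f$, uniformly in $\mathcal H$ and $f$.*

*Proof.* Fix a location $\ell$, with invariant $D$. A *certificate* consists of:

- rational times $0=t_0<\dots<t_p$, with $p\ge2$;
- rational open boxes $Q_1,\dots,Q_{p-1}\subseteq D$, two more such boxes $Q_p,Q'\subseteq\mathbb R^n$, and one $V\subseteq U$;
- an edge $e$ from $\ell$ to some $\ell'$, and a term $q\mathbf 1_{\{\ell'\}\times Q}$ of $f$.

It must be of one of two types.

- *Spontaneous:* $Q_p\subseteq D$ and $Q_p\times V\subseteq R_e^{-1}(Q)$.
- *Forced:* no component of $D\cap Q_p$ meets both $Q_{p-1}$ and $Q'$, and $(Q_p\cap\partial D)\times V\subseteq R_e^{-1}(Q)$.

These conditions are decidable, so certificates can be enumerated. A certificate *holds* if
$$X([t_{i-1},t_i])\subseteq Q_i\ \ (1\le i\le p),\qquad X_{t_p}\in Q',\qquad u\in V,$$
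and if $t_{p-1}<\xi<t_p$ for the spontaneous type, or $\xi>t_p$ for the forced type.

If a certificate holds, then $f(s_1)\ge q$. This is clear for the spontaneous type. For the forced type, the path cannot stay in $D$ during $[t_{p-1},t_p]$, so it exits in $Q_p\cap\partial D$.

Conversely, almost surely on $\{\tau<\infty\}$, every term of $f$ whose box contains $s_1$ occurs in a certificate that holds. By (P1) and (P2), we can choose small boxes $Q_p\ni Y$ and $V\ni u$ with the required inclusion in $R_e^{-1}(Q)$. Choose rational times $t_{p-1}<\tau<t_p$ between which $X$ stays in $Q_p$. The path up to $t_{p-1}$ is a compact subset of $D$, so we can cover it by boxes $Q_1,\dots,Q_{p-1}\subseteq D$ along a fine subdivision. This settles a spontaneous end.

For a forced end, almost surely $\xi>\tau$. Take $Q_p$ inside a chart $(O,g)$. By Lemma 2.3(2), we can choose $t_p<\xi$ so that $g(X_{t_{p-1}})$ and $g(X_{t_p})$ have opposite signs. Take $Q_{p-1}$ and $Q'$ inside the corresponding sides. No component of $D\cap Q_p$ meets both, since $g$ does not vanish on $D\cap Q_p$.

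It follows that $\kappa f(\ell,x)=\mathbb E_x[\Phi]$, where $\Phi$ is the supremum of $q$ over the certificates that hold, or $0$ if none does.

Each certificate imposes finitely many strict inequalities on $\xi$, on $u$, and on values and extrema of coordinates of $X$. Its *margin* is the least slack in these inequalities, or $0$ if one fails. Let $\Phi_j$ be the maximum of $q\min(1,j\cdot\text{margin})$ over the certificates enumerated within $j$ steps. Then $\Phi_j$ increases to $\Phi$. It remains to show that $x\mapsto\mathbb E_x[\Phi_j]$ is a computable continuous function, uniformly in $j$.

The functional $\Phi_j$ is bounded and has a computable Lipschitz constant. It depends on the path only over a bounded time interval, and only until the path leaves a known cube. Composing the coefficients with the projection onto that cube leaves its expectation unchanged. The coefficients are now bounded and globally Lipschitz, with computable constants.

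The piecewise linear Euler scheme of step $h$ then has mean uniform error at most $Ah^{1/4}$, with $A$ computable. This follows from the usual Gronwall estimate [KP92, Chapter 10] and the fourth-moment bound on increments. So $\mathbb E_x[\Phi_j]$ is approximated, with a known error, by a finite-dimensional integral of a bounded computable continuous function against Gaussian, exponential and uniform laws. Such an integral is computable. ∎

**Infinite horizons.** We can now prove the main result.

**Theorem 3.9 (Decidability).** *There is an algorithm for the following task. The input is an effective elliptic system $\mathcal H$, a rational state $s$ from which $\mathcal H$ is steady, an ω-regular property $\varphi\subseteq E^\omega$, and a rational $\varepsilon>0$. The algorithm decides whether $\mathbb P_s(\varphi)=1$ and whether $\mathbb P_s(\varphi)=0$, and returns a rational within $\varepsilon$ of $\mathbb P_s(\varphi)$.*

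*Proof.* Take the product of $\mathcal H$ with a deterministic Muller automaton for $\varphi$. It has the same sojourns, so it is again effective, elliptic and steady from its initial state. Compute its component graph. Call a BSCC *accepting* if its set of automaton states satisfies the Muller condition, and *rejecting* otherwise.

By Theorem 3.6, almost every run enters a BSCC, and satisfies $\varphi$ exactly when this BSCC is accepting. By Proposition 3.4, the BSCCs entered with positive probability are those reachable in the graph. So $\mathbb P_s(\varphi)=1$ if and only if no rejecting BSCC is reachable, and $\mathbb P_s(\varphi)=0$ if and only if no accepting BSCC is reachable.

Let $p_i^{\mathrm{Yes}}$ and $p_i^{\mathrm{No}}$ be the probabilities that $s_i$ lies in an accepting and in a rejecting BSCC, respectively. They increase to $\mathbb P_s(\varphi)$ and $1-\mathbb P_s(\varphi)$. Each has the form $\kappa^if(s)$, where $f$ is the indicator of an open semialgebraic set and is therefore lower computable. By Lemma 3.8, we can enumerate rational lower bounds $q$ with supremum $\mathbb P_s(\varphi)$, and $q'$ with supremum $1-\mathbb P_s(\varphi)$. We stop when $q+q'>1-\varepsilon$ and return $q$. ∎

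The algorithm needs no quantitative information about steadiness. Its qualitative part does not even read the drift and diffusion coefficients.

**Remark 3.10 (Reachability between jumps).** The theorem also covers reaching a relatively closed semialgebraic set $B\subseteq S$, defined over $\mathbb Q$, at any time. Add a *sink*: a location with Brownian motion in the unit ball and one self-loop that resets to the origin. Remove $B$ from the invariants. Send to the sink all new boundary points that lie in $B$, and all resets that land in $B$. Runs that avoid $B$ are unchanged, and runs in the sink are almost surely steady, so steadiness is preserved. Reach-avoid properties for disjoint closed sets are handled with two sinks.

### 3.4 The Steadiness Hypothesis

**A syntactic condition.** The first criterion allows hysteresis in place of a strong reset.

**Definition 3.11 (Cycle-slow system).** Let $e$ enter a location $\ell$ and let $e'$ leave it. The pair $(e,e')$ is *slow* if at least one of the following holds:

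- the image of $R_e$ and the set $\{y\in\partial D_\ell:\exists u\ (y,u)\in G_{e'}\}$ have disjoint closures;
- $R_e(y,u)$ depends only on $u$.

The system is *cycle-slow* if every infinite path of edges contains two consecutive edges forming a slow pair.

For effective systems this condition is decidable, since it says that the pairs that are not slow form an acyclic graph on $E$.

**Proposition 3.12.** *A cycle-slow elliptic system with bounded invariants is steady from every state.*

*Proof.* Let $(e,e')$ be slow and let $i\ge1$. We claim that $\mathbb P_s(e_i=e,\ e_{i+1}=e',\ \tau_i\le\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $s$.

In the first case of the definition, the event requires the timer to expire, or $X$ to travel a fixed positive distance, within time $\varepsilon$. The coefficients are bounded on the invariants, so the claim follows. In the second case, write $R_e(y,u)=r(u)$. The probability is at most $\int\mathbb P_{r(u)}(\tau\le\varepsilon)\,du$, which tends to $0$ by dominated convergence.

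Every path of $|E|+1$ edges contains a slow pair. Hence, for some $\varepsilon>0$ and all $s$, the probability that $\tau_1,\dots,\tau_{|E|}$ are all at most $\varepsilon$ is at most $1/2$. By the Markov property, almost surely $\tau_i>\varepsilon$ infinitely often. ∎

**Example 3.13 (Thermostat).** Let $H\subseteq\mathbb R^n$ be a bounded open semialgebraic operating range. Take locations *on* and *off*, with invariants $H\cap\{x_1<21\}$ and $H\cap\{x_1>19\}$, arbitrary elliptic polynomial dynamics, and no spontaneous jumps. Reaching the threshold inside $H$ switches the location and leaves all variables unchanged. Reaching $\partial H$ leads to a sink. The two thresholds are apart, so the system is cycle-slow and Theorem 3.9 applies. Yet no switch forgets $x_2,\dots,x_n$, and no solution of the dynamics is needed.

**Smooth invariants.** Models of SHSs commonly assume that almost all runs are non-Zeno [BL06]. For bounded smooth invariants, nothing more is required. As usual, a set has *$C^2$ boundary* if it is locally one side of a $C^2$ hypersurface.

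**Proposition 3.14.** *In an elliptic system whose invariants are bounded and have $C^2$ boundary, almost every non-Zeno run is steady. If the system is also effective and almost surely non-Zeno from $s$, then Theorem 3.9 applies.*

*Proof.* Fix a location. The distance $d$ to the boundary is $C^2$ on a collar $\{x\in\overline D: d(x)\le\delta\}$ [GT01, Lemma 14.16]. There, $\mathcal Ld$ is bounded and $\nabla d^{\mathsf T}a\nabla d$ is bounded below by a positive constant. For $\phi_\pm=d\pm Ad^2$, we have
$$\mathcal L\phi_\pm=(1\pm2Ad)\,\mathcal Ld\pm A\,\nabla d^{\mathsf T}a\nabla d.$$
Choose $A\ge1$ large and then $\delta\le1/(4A)$. On the collar, we obtain $\phi_-\ge0$, $\mathcal L\phi_-\le-1$ and $(\mathcal L-\lambda)\phi_+\ge0$.

Let $K=\{x\in D:d(x)\ge\delta\}$. For $x\in D\setminus K$, optional stopping gives $\mathbb E_x[\tau\wedge T_K]\le d(x)$ and $\mathbb P_x(T_K<\tau)\ge d(x)/(2\delta)$. Therefore
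$$\mathbb E_x[\tau\wedge T_K]\le2\delta\,\mathbb P_x(T_K<\tau)\qquad(x\in D),\tag{3}$$
the case $x\in K$ being trivial.

Let $A_i$ be the event that sojourn $i$ visits the set $K$ of its location. From $K$, a sojourn lasts more than one time unit with probability bounded below. By (BC), almost every run with infinitely many $A_i$ is steady.

On almost every other run, $\sum_i\mathbb P(A_i\mid\mathcal F_i)<\infty$. Let $\tau_i'$ be the value of $\tau\wedge T_K$ in sojourn $i$. By (3), $\sum_i\mathbb E[\tau_i'\mid\mathcal F_i]<\infty$. For nonnegative variables, this almost surely implies $\sum_i\tau_i'<\infty$. Since $\tau_i'=\tau_i$ for all large $i$, the run is Zeno. ∎

## 4 Limits of Decidability

We reduce from the halting problem for two-counter machines started with empty counters. An instruction increments a counter, or tests a counter for zero and decrements it if it is positive, or halts. The initial instruction $q_0$ is not the halting one.

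### 4.1 Non-Zeno Systems in a Cube

A non-Zeno run receives Brownian noise for an infinite time. It can still compute reliably if it corrects errors more and more often, while letting time diverge. Near a smooth boundary this is impossible, because long sojourns are too likely. Near a corner they are rare enough.

**Theorem 4.1.** *Fix $\varepsilon>0$. From a two-counter machine $M$, one can compute an effective elliptic system, a rational state $s$ and a location* goal *such that:*

1. *every mode is standard Brownian motion in $(-2,2)^8$ with $\lambda=1$, and all resets are deterministic;*
2. *almost every run is non-Zeno;*
3. *from $s$, location* goal *is reached with probability $1$ if $M$ halts, and with probability at most $\varepsilon$ otherwise.*

*For these systems, almost-sure reachability is thus undecidable, and no algorithm approximates reachability probabilities within any fixed error below $1/2$.*

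*Proof.* **Construction.** The variables are $w_1,w_2,w_3$ and the *data* $(z,\alpha,\beta,x_1,x_2)$. A counter value $c_i$ is stored as $x_i\approx2^{-c_i}$. The *scale* $z$ controls the precision, and $\alpha,\beta$ serve to round it to a power of two.

The locations are the non-halting instructions of $M$ and *goal*. In *goal*, every jump returns to the center of the cube in the same location. Let $\mathrm{Start}(z)$ denote instruction $q_0$ with data $(z,z,1,1,1)$. A jump from an instruction $q$ forms a *candidate* from the current data, in one of three ways.

- A spontaneous jump is a *tick*. Its candidate is $\mathrm{Start}(z/2)$.
- A forced jump with $\alpha>3/4$ is a *refresh*. Its candidate is $\mathrm{Start}(\beta)$.
- Any other forced jump is a *step*. It keeps $z$, doubles $\alpha$, halves $\beta$ and executes $q$. An increment halves $x_i$. A test takes the zero branch if $x_i>3/4$, and otherwise doubles $x_i$ and takes the other branch.

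The candidate is *accepted* if its instruction is not the halting one and its data satisfy
$$0<z\le\zeta,\qquad \alpha\ge z/2,\qquad |\alpha|,|\beta|,|x_1|,|x_2|\le3/2.$$
The system then moves to it and sets $w_1=w_2=w_3=-2+z^7$. A rejected candidate leads to the center of the cube in *goal*.

Here $\zeta>0$ is a sufficiently small rational. It and all implied constants below are independent of $M$.

**One sojourn.** Consider a sojourn from an accepted state of scale $z$, and put $r=z^7$. A *fault* occurs if some data variable moves by more than $z^2$ during the sojourn.

Let $\vartheta$ be the first time at which some $w_i$ hits $-2$. By the reflection principle and independence, $\mathbb P(\vartheta\ge t)\le(r/\sqrt t)^3$. The first time at which a data variable has moved by $z^2$ is independent of $\vartheta$. It has the law of $z^4\eta$, where $\eta$ is the exit time from $(-1,1)^5$ of a Brownian motion started at $0$. Since $\mathbb E[\eta^{-3/2}]<\infty$, a fault has probability $O(r^3z^{-6})=O(z^{15})$.

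With probability bounded below, no variable moves by $r$ within time $r^2$. So a tick has probability $\Omega(r^2)$. This probability is also at most $\mathbb E[\vartheta]\le3r^2$. In summary, for an absolute constant $A$,
$$\mathbb P(\text{tick})=\Theta(z^{14}),\qquad \mathbb P(\text{fault})\le Az\,\mathbb P(\text{tick}).\tag{4}$$

**One round.** A *round* begins at an accepted $\mathrm{Start}(z)$ and ends at the next tick, refresh or rejection. From any accepted state, a step without a fault takes $\alpha$ to at least $2(\alpha-z^2)\ge\frac32\alpha$. Hence only finitely many such steps can occur in a row.

A round without faults from $\mathrm{Start}(z)$ thus has $O(\log(1/z))$ steps. By induction, the scale stays within a factor $1+O(z\log(1/z))$ of $z$ until the last jump, and each sojourn perturbs each data variable by at most $2z^2$. Sum these perturbations, taking the doublings and halvings into account. At the end of the sojourn that follows $j$ steps,
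$$\alpha=2^jz\,(1+O(z)),\qquad\beta=2^{-j}+O(z^2),\qquad x_i=2^{-c_i}+O(2^jz^2),$$
where $c_1,c_2$ are the counters of $M$ after $j$ instructions. The first equality and the bound on $\alpha$ give $2^jz\le2$. So the error on $x_i$ is $O(z)$ and all tests are answered correctly, which justifies the third equality inductively.

If the round ends with a refresh after $J$ steps, then $1/2\le2^Jz\le2$, and the new scale is $2^{-J}(1+O(2^{-J}))$. If moreover $|2^\nu z-1|\le1/10$ for an integer $\nu$, then $J=\nu$.

Call $z$ *$\nu$-tuned* if $\nu$ is a positive integer and $|2^\nu z-1|\le\frac1{10}-\frac1\nu$. For small $\zeta$, a round without faults has the following properties.

- **(R1)** A refresh produces a tuned scale. This scale is $\nu$-tuned if the initial one was.
- **(R2)** If the initial scale is $\nu$-tuned, a tick produces a $(\nu+1)$-tuned scale. Indeed, the added relative error $O(\nu2^{-\nu})$ is below $\frac1\nu-\frac1{\nu+1}$.
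- **(R3)** If the initial scale is tuned and at most $\zeta/2$, a rejection can only be caused by $M$ halting.

**Time diverges.** We show that almost every run reaches *goal* or has infinitely many ticks. On almost every run that does neither, the conditional probabilities of a tick have a finite sum. By (4), the scale tends to $0$ and there are finitely many faults. After the last tick and the last fault, the current round ends, and all later rounds end with a refresh. By (R1), they eventually all begin with a $\nu$-tuned scale for one fixed $\nu$. This contradicts the convergence to $0$.

The timers can be realized by a single Poisson process of rate $1$, so infinitely many ticks take infinite time. Sojourns in *goal* are independent and identically distributed. This proves (2).

**If $M$ halts.** Suppose that it halts after $T$ instructions. By (4), there is $z_1>0$ such that, from $\mathrm{Start}(z)$ with $z\le z_1$, with probability at least $1/2$ no tick or fault occurs during the first $T$ sojourns outside *goal*. We can also require $2^Tz_1<1/2$, so that no refresh occurs among them. The run then reaches *goal*.

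The accepted states $\mathrm{Start}(z)$ with $z\ge z_1$ form a compact subset of the invariant. By Lemma 2.4(2), from these states a tick occurs at a point with $z<0$ with probability bounded below. This also leads to *goal*.

So *goal* is reached with probability bounded below from all accepted Start states. Almost every run that avoids *goal* visits such states infinitely often. By [BBRRV20, Lemma 2.7], a run that infinitely often visits a set from which a target is reached with probability bounded below almost surely reaches that target. Hence *goal* is reached with probability $1$.

**If $M$ does not halt.** Let $s=\mathrm{Start}(2^{-\nu})$, with $\nu$ large. By (R1)–(R3), *goal* is not reached before the first fault. Until that fault, the scale after exactly $t$ ticks is at most $2^{1-\nu-t}$.

Consider the sojourns preceded by exactly $t$ ticks and by no fault. At most one of them ends in a tick. By (4), the expected number of faults among them is at most $A2^{1-\nu-t}$. Summing over $t$, the probability of any fault is at most $4A2^{-\nu}$. This is at most $\varepsilon$ for a choice of $\nu$ that does not depend on $M$. ∎

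### 4.2 Degenerate Noise

One could hope that it is enough for the noise to reach every variable indirectly, so that $X_t$ has a smooth density. It is not, because an invariant can force all errors to have the same sign. The encoding below is in the spirit of the robust undecidability proofs of [HR00].

**Proposition 4.2.** *Both qualitative reachability problems, and approximation within any error below $1/2$, are undecidable for effective systems that are steady from every state, have bounded boxes as invariants, and have in every location the hypoelliptic dynamics*
$$dy_j=v_j\,dt,\qquad dv_j=dW_j\qquad(1\le j\le4).$$

*Proof.* Take the invariant $y\in(-2,2)^4$, $v\in(0,1)^4$, and $\lambda=0$. Every reset sets all $v_j$ to $1/2$. During a sojourn, each $y_j$ increases, by at most $\tau$.

Rename the $y_j$ as $y_1^\pm,y_2^\pm$, with initial values $y_i^\pm=\pm1$. Each jump executes one instruction of $M$.

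- An increment of counter $i$ halves $y_i^+$ and $y_i^-$.
- A test takes the zero branch if $y_i^-<-1/2$. Otherwise, if $y_i^+<1$, it doubles both variables and takes the other branch.
- If neither case of a test applies, or if a new value is outside $[-3/2,3/2]$, the system returns to its initial state.

The halting instruction is the target. Its jumps are self-loops that restore the initial valuation. All resets land in one compact subset of the invariant. Each sojourn after a reset thus exceeds $1/4$ with probability bounded below, and the system is steady.

The inequalities $y_i^\pm\ge\pm2^{-c_i}$ are preserved by sojourns and jumps, so every branch taken is correct. If $M$ does not halt, the target is never reached.

Suppose that $M$ halts after $T$ instructions. Each attempt from the initial state then lasts at most $T$ jumps. With a fixed positive probability, all its sojourns are shorter than $2^{-T-3}$. All errors then stay below $1/4$, and the attempt succeeds. The target is therefore reached almost surely. ∎

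## 5 Conclusion

**Summary.** Under elliptic noise, the connected components of the invariants form a finite abstraction of an o-minimal hybrid system, and almost every steady run is fair for it. For effective steady systems, this gives exact qualitative and approximate quantitative ω-regular model checking, with neither strong resets nor explicit flows. The result applies to all cycle-slow systems with bounded invariants, and to all almost surely non-Zeno systems with bounded $C^2$ invariants. It fails for non-Zeno systems with corners and for steady hypoelliptic systems.

**Possible extensions and future work.** Theorem 4.1 uses a corner where three orthogonal faces meet, while Proposition 3.14 excludes all corners. We do not know exactly which corners preserve decidability for non-Zeno systems. Inequality (3) suggests comparing, near a corner, the mean exit time with the probability of reaching the bulk.

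We have given no complexity bound for the approximation algorithm, and we leave open exact comparison of a probability with a rational threshold. It would also be useful to know which combinations of noise-free clocks and elliptic variables remain decidable.
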